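# The Critical Temperature of Exponential Weighting in Fixed Design Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponentially weighted aggregate (EWA) in regression with deterministic design and iid errors of variance $\sigma^2$. The aggregated functions differ by at most $L$ on the design, and the regression function is arbitrary. We first show that the PAC-Bayesian bound of Dalalyan and Tsybakov, strengthened by a negative term, is equivalent to a one-dimensional inequality for the noise. Every noise with an exponential moment satisfies this inequality at a high enough temperature.

We then find the critical temperature $\beta^*$ above which the EWA of $M$ functions satisfies an oracle inequality with leading constant one and remainder $O((\log M)/n)$. For every non-lattice noise with an exponential moment, $\beta^*=4\sigma^2$, whatever the value of $L$. For lattice noise, $\beta^*$ is larger and solves an explicit equation.

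Finally, we prove that this rate is lost below $\beta^*$, and at every temperature if the noise has no exponential moment. We also characterize the noise distributions for which the bound $L$ can be dropped.

## 1. Introduction

Exponential weighting is a standard way of combining a large family of predictors. Each predictor receives a weight that decays exponentially with its empirical loss, at a speed set by the temperature $\beta$. The goal is a sharp oracle inequality: the risk should exceed that of the best of $M$ predictors by at most a term of order $(\log M)/n$, which is the optimal rate [15].

For deterministic design and Gaussian errors, Leung and Barron [12] proved such an inequality for $\beta\ge4\sigma^2$. Dalalyan and Tsybakov extended it to general priors and to errors with a bounded Stein kernel [8], and then to errors admitting a certain martingale coupling [9, Theorem 1]. Dalalyan [6, 7] covered bounded and asymmetric noise. For instance, [7] requires $\beta\ge2B^2+\frac23BL$ for errors in an interval of length $B$. Other estimators, such as $Q$-aggregation [5], handle sub-Gaussian noise. For the EWA with random design, see [10, 11].

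These results on the EWA have two limitations. They need special structure of the noise beyond a tail bound. Also, outside the Gaussian case, their temperatures stay away from $4\sigma^2$ and usually grow with $L$. The value $4\sigma^2$ is stated in [9] for Rademacher and uniform errors too, but the argument uses a lemma of [8] that was found to be incorrect in [6]. We shall see that those two statements are false.

The present paper removes both limitations. Section 2 replaces the coupling assumption of [9] by a weaker condition, which is necessary and sufficient for a strengthened form of the bound. Section 3 contains the main result: every $\beta>4\sigma^2$ gives a sharp oracle inequality for every non-lattice noise with an exponential moment. It also gives the threshold for lattice noise. Section 4 shows that the thresholds and the moment assumption cannot be improved, and answers a question of [6] on discrete noise.

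## 2. PAC-Bayesian type oracle inequality for arbitrary priors

We observe $Y_i=f(Z_i)+\xi_i$, $i=1,\dots,n$, with deterministic $Z_i$. The errors are iid copies of a centered, non-degenerate variable $\xi$ with law $P$, and $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^\top$. A function is identified with the vector of its values on the design, and $\|h\|_n^2=\|h\|_2^2/n$. We write $\mathcal K$ for the Kullback–Leibler divergence and $H$ for the entropy.

Let $\{f_\lambda:\lambda\in\Lambda\}$ be a measurable family such that, for some $L\in(0,\infty)$,
$$\max_i|f_\lambda(Z_i)-f_{\lambda'}(Z_i)|\le L\qquad\text{for all }\lambda,\lambda'\in\Lambda.\tag{1}$$
Given a prior $\pi$ and $\beta>0$, the EWA is
$$\hat f_n=\int f_\lambda\,\hat\pi(d\lambda),\qquad \hat\pi(d\lambda)\propto\exp\{-\|\mathbf Y-f_\lambda\|_2^2/\beta\}\,\pi(d\lambda).$$
Throughout, $a=2L/\beta$ and $S(x)=1/(1+e^{-x})$. Note that $S'=S(1-S)$ and $|S''|\le S'$.

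**Assumption S.** For every $t\in\mathbb R$,
$$d(t):=2\,\mathbf E[\xi S(a\xi-t)]-L\,\mathbf E[S'(a\xi-t)]\le0 .$$

**Theorem 1.** *(i) Under Assumption S, for every $n$, every $f$, every family satisfying (1) and all probability measures $\pi,p$ on $\Lambda$,*
$$\mathbf E\|\hat f_n-f\|_n^2\le\int\|f_\lambda-f\|_n^2\,p(d\lambda)+\frac{\beta}{n}\Big(\mathcal K(p,\pi)-\mathbf E\,\mathcal K(\hat\pi,\pi)\Big).\tag{2}$$
*This remains true for independent errors with different laws, each satisfying Assumption S.*

*(ii) Conversely, if (2) holds for all $n$, all $f$ and all finite families satisfying (1), with the uniform prior, then Assumption S holds.*

Without its negative term, (2) is the conclusion of [9, Theorem 1]. For finite $L$, the hypotheses of that theorem and of [7, Theorem 1] imply Assumption S (Remark 1). Assumption S also covers all errors with an exponential moment (Remark 2). The proof starts from the variational argument of [7]. The new step is an exact reduction to two-point priors.

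*Proof.* Put $h_\lambda=f_\lambda-f$. For $x\in\mathbb R^n$, define the probability measure
$$\pi_x(d\lambda)=\exp\{(2x^\top h_\lambda-\|h_\lambda\|_2^2)/\beta-\Phi(x)\}\,\pi(d\lambda),$$
so that $\hat\pi=\pi_{\boldsymbol\xi}$. Let $\mu_i(x)$ and $v_i(x)$ be the mean and variance of $h_\lambda(Z_i)$ under $\pi_x$.

The measure $\hat\pi$ minimizes $p\mapsto\int(\|h_\lambda\|_2^2-2\boldsymbol\xi^\top h_\lambda)\,dp+\beta\mathcal K(p,\pi)$. Moreover, $\int\|h_\lambda\|_2^2\,d\hat\pi=\|\hat f_n-f\|_2^2+\sum_iv_i(\boldsymbol\xi)$. Taking expectations gives
$$\mathbf E\|\hat f_n-f\|_2^2\le\int\|h_\lambda\|_2^2\,dp+\beta\mathcal K(p,\pi)-\beta\,\mathbf E\mathcal K(\hat\pi,\pi)+D,\tag{3}$$
where
$$D=\sum_{i=1}^n\mathbf E\big[2\xi_i\mu_i(\boldsymbol\xi)-v_i(\boldsymbol\xi)\big].$$
Here $\mathbf E\mathcal K(\hat\pi,\pi)$ and $D$ are finite, because $h_\lambda$ is bounded in $\lambda$. We use two lemmas, proved in the Appendix.

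**Lemma 1.** *Let $Q$ be a probability measure on an interval of length $L$, and let $Q_u(dy)\propto e^{2uy/\beta}Q(dy)$. There are $c\in\mathbb R$ and a finite positive measure $\nu$ such that, for all $u\in\mathbb R$, the mean and variance of $Q_u$ are*
$$c+L\int S(au-t)\,\nu(dt)\qquad\text{and}\qquad L^2\int S'(au-t)\,\nu(dt).$$

**Lemma 2.** *Fix $t\in\mathbb R$ and $\delta>0$. For every $N$ there are a function $f$ and a family of $2^N+1$ functions on $n=N+1$ design points, satisfying (1), such that for the uniform prior and $N\to\infty$,*
$$\mathbf E\|\hat f_n-f\|_2^2-\min_\lambda\|f_\lambda-f\|_2^2-\beta\,\mathbf EH(\hat\pi)\ge N\big(Ld(t)-\delta\big)+o(N).$$

Condition on all errors except $\xi_i$. As $\xi_i$ varies, the posterior law of $h_\lambda(Z_i)$ runs through a family $Q_{\xi_i}$ as in Lemma 1. The conditional expectation of the $i$th term of $D$ is therefore $L\int d(t)\,\nu(dt)\le0$. This proves (i).

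For a uniform prior and a Dirac mass $p$, the last term of (2) equals $\beta\,\mathbf EH(\hat\pi)/n$. Lemma 2 then gives $d(t)\le0$, which proves (ii). ∎

The following examples are verified in the Appendix.

**Remark 1 (Coupling assumptions).** Suppose that for small $\gamma>0$ there is a variable $\zeta$ such that $\xi+\zeta$ has the law of $(1+\gamma)\xi$, $\mathbf E[\zeta|\xi]=0$, and
$$\log\mathbf E[e^{s\zeta}|\xi]\le(1+o_\gamma(1))\,\gamma\bar vs^2\quad\text{uniformly in }|s|\le t_0 .$$
Then Assumption S holds for $\beta\ge\max(4\bar v,2L/t_0)$. Assumption N of [9] gives this property with $\bar v=\|v\|_\infty$. The hypotheses of [7, Theorem 1] give it with $t_0=a$ and $\bar v=\beta/4$.

**Remark 2 (Sub-exponential noise).** Every noise with an exponential moment satisfies $\mathbf E|\xi|^k\le\frac{k!}2\sigma^2b^{k-2}$ for all $k\ge2$ and some $b\ge\sigma$. Assumption S then holds for $\beta\ge4\sigma^2+4bL$.

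**Remark 3 (Bounded noise).** If $\xi$ lies in an interval of length $B$, Assumption S holds for $\beta\ge LB/\operatorname{arsinh}(L/B)$. For binary responses and $L=1$, this lowers the temperature $8/3$ of [7] to $1.135$.

## 3. Oracle inequality down to the critical temperature

Assume that $\sigma^2=\mathbf E\xi^2$ is finite. Let $\Delta$ be the largest positive number such that $P$ is carried by a translate of $\Delta\mathbb Z$. If there is no such number, the noise is *non-lattice* and we put $\Delta=0$. Define
$$\kappa(0)=1,\qquad \kappa(z)=\min_{t\in\mathbb R}\ z\sum_{k\in\mathbb Z}S'(kz-t)\quad(z>0).$$
The function $\kappa$ is continuous and nonincreasing, with $0<\kappa(z)<1$ for $z>0$ (see the Appendix). Hence the equation
$$\beta\,\kappa(2L\Delta/\beta)=4\sigma^2\tag{4}$$
has a unique solution $\beta^*$, which we call the *critical temperature*. For non-lattice noise, $\beta^*=4\sigma^2$.

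Let $\bar\pi=\mathbf E\hat\pi$, and let $\mathcal I=\mathbf E\mathcal K(\hat\pi,\bar\pi)$ be the mutual information between the data and one draw from $\hat\pi$. For every probability measure $q$,
$$\mathcal I\le\mathcal I+\mathcal K(\bar\pi,q)=\mathbf E\mathcal K(\hat\pi,q).\tag{5}$$

**Theorem 2.** *Assume that $\mathbf Ee^{\epsilon|\xi|}<\infty$ for some $\epsilon>0$, and let $\beta>\beta^*$. There is a constant $C$, depending only on $P$, $\beta$ and $L$, such that for every $n$, every $f$, every family satisfying (1) and all $\pi,p$,*
$$\mathbf E\|\hat f_n-f\|_n^2\le\int\|f_\lambda-f\|_n^2\,p(d\lambda)+\frac{\beta}{n}\Big(\mathcal K(p,\pi)-\mathbf E\mathcal K(\hat\pi,\pi)\Big)+\frac{C\,\mathcal I}n .$$

For discrete priors the information term is absorbed in the usual remainder (Corollary 1 below). The proofs in [6–9, 12] establish, in effect, that $D\le0$ in (3). This can fail for $\beta$ near $\beta^*$. We show instead that $D$ can be positive only to the extent that the posterior carries information about the noise.

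Bounding a selection bias by mutual information is a known device [3, 13, 16]. Here it yields an invariance of the posterior under exponential tilts, reminiscent of stochastic stability in spin glasses [1]. The tails are handled by Lindeberg's replacement method for log-partition functions [2, 4].

*Proof.* By (3), it suffices to show that $D\le C\mathcal I$. Let $\boldsymbol\xi^{i,u}$ be $\boldsymbol\xi$ with its $i$th coordinate replaced by $u$, and set
$$V(u)=\sum_i\mathbf E\,v_i(\boldsymbol\xi^{i,u}),\qquad m(u)=\sum_i\mathbf E\big[\mu_i(\boldsymbol\xi^{i,u})-\mu_i(\boldsymbol\xi^{i,0})\big]=\frac2\beta\int_0^uV .$$
Then $um(u)\ge0$ and
$$D=2\,\mathbf E[\xi m(\xi)]-\mathbf EV(\xi).$$
We need three lemmas, proved in the Appendix. The constants in them do not depend on $n$, $f$, the family or the prior.

**Lemma 3.** *Let $u\in\mathbb R$, and let $\psi$ be a bounded Borel function with $\mathbf E\psi(\xi)<0$. Then*
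$$\mathbf E[\psi(\xi)V(\xi+u)]\le C_{\psi,u}\,\mathcal I .$$
*For $u=0$, the same holds with constant $L^2/\eta$ for any $P$-integrable $\psi$ and $\eta>0$ such that $\mathbf Ee^{\eta\psi(\xi)}\le1$.*

**Lemma 4.** *Let $\psi(\xi)$ be centered, with an exponential moment and with variance less than $\sigma^2$. Then*
$$\mathbf E[\psi(\xi)m(\xi)]\le\mathbf E[\xi m(\xi)]+C_\psi\,\mathcal I .$$

**Lemma 5.** *Let $\mathcal V$ be the cone of functions*
$$W(u)=c_-e^{-au}+c_+e^{au}+\int S'(au-t)\,\nu(dt),$$
*where $c_\pm\ge0$, $\nu$ is a positive measure and $W(0)<\infty$.*

*(a) Every $W\in\mathcal V$ satisfies $W(u)\le e^{a|u-u'|}W(u')$. Every sequence in $\mathcal V$ that is bounded at $0$ has a subsequence converging locally uniformly to an element of $\mathcal V$. The function $V$ belongs to $\mathcal V$.*

*(b) If $W\in\mathcal V$ has period $\Delta>0$ and mean value $\overline W$, then $W\ge\kappa(a\Delta)\overline W$ everywhere.*

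Suppose that no constant $C$ exists. For each $k$ there is then a choice of $n$, $f$, family and prior with $D>k\mathcal I$. In particular, $\mathbf E[\xi m(\xi)]>0$. Divide $m$, $V$ and $\mathcal I$ by this number, and call the results $m_k$, $V_k$ and $\mathcal I_k$. They still satisfy the inequalities of Lemmas 3 and 4, and
$$\mathbf E[\xi m_k(\xi)]=1,\qquad \mathbf EV_k(\xi)+k\mathcal I_k<2.\tag{6}$$
Thus $\mathcal I_k\to0$.

**Step 1: passing to a limit.** By (6) and Lemma 5(a), $V_k(0)\le2/\mathbf Ee^{-a|\xi|}$. Along a subsequence, $V_k\to W\in\mathcal V$ and $m_k\to m_\infty=\frac2\beta\int_0^\cdot W$, locally uniformly. Fatou's lemma gives
$$\mathbf EW(\xi)\le2.\tag{7}$$

**Step 2: no mass escapes to infinity.** By (6), $\mathbf E|m_k(\xi)|\le1+\sup_{|u|\le1}|m_k(u)|\le A_0$, with $A_0$ independent of $k$. Fix $\varepsilon>0$ and put
$$c_R=\mathbf E[\xi\mathbf 1(|\xi|>R)],\qquad \psi(x)=\big(x\mathbf 1(|x|>R)-c_R\big)/\varepsilon .$$
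For $R$ large, $|c_R|\le\varepsilon$ and Lemma 4 applies to $\psi$. It yields
$$\mathbf E[\xi m_k(\xi)\mathbf 1(|\xi|>R)]\le\varepsilon(1+A_0+C_\psi\mathcal I_k).$$
Since $m_k\to m_\infty$ uniformly on $[-R,R]$ and $um_\infty(u)\ge0$, we get $\mathbf E[\xi m_\infty(\xi)]\ge1-\varepsilon(1+A_0)$. Letting $\varepsilon\to0$,
$$\mathbf E[\xi m_\infty(\xi)]\ge1.\tag{8}$$

**Step 3: the limit is periodic.** Let $x,x'$ be in the support of $P$, and let $B,B'$ be bounded open intervals around them. Apply Lemma 3 to
$$\psi=\mathbf 1_B/P(B)-(1+\varepsilon)\mathbf 1_{B'}/P(B').$$
Since $\psi$ has bounded support, letting $k\to\infty$ gives $\mathbf E[\psi(\xi)W(\xi+u)]\le0$. Now shrink the intervals and let $\varepsilon\to0$. We obtain $W(x+u)\le W(x'+u)$ for all $u$, and equality follows by symmetry.

The periods of $W$ therefore contain the closed group generated by the differences $x-x'$. This group is $\mathbb R$ if $\Delta=0$, and $\Delta\mathbb Z$ otherwise.

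**Step 4: contradiction.** Let $\overline W$ be the mean value of $W$, and fix $x_0$ in the support of $P$. By Step 3, almost surely,
$$W(\xi)=W(x_0),\qquad m_\infty(\xi)=m_\infty(x_0)+\tfrac2\beta\overline W(\xi-x_0).$$
So (8) gives $\overline W\ge\beta/(2\sigma^2)$. Also $W(x_0)\ge\kappa(a\Delta)\overline W$, trivially if $\Delta=0$ and by Lemma 5(b) otherwise. With (7), this gives $\beta\kappa(a\Delta)\le4\sigma^2$, which contradicts $\beta>\beta^*$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, let $\Lambda$ be countable and let $(q_\lambda)$ be positive weights summing to one. Put $r=\max(1,C/\beta)$ and take $\pi_\lambda\propto q_\lambda^r$. Then*
$$\mathbf E\|\hat f_n-f\|_n^2\le\inf_\lambda\Big\{\|f_\lambda-f\|_n^2+\frac{r\beta\log(1/q_\lambda)}n\Big\}.$$
*In particular, for $M$ functions and the uniform prior,*
$$\mathbf E\|\hat f_n-f\|_n^2\le\min_{j\le M}\|f_j-f\|_n^2+\frac{\max(\beta,C)\log M}n .$$

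*Proof.* Let $c=\log\sum_\lambda q_\lambda^r$. Then $\mathcal K(\delta_\lambda,\pi)=r\log(1/q_\lambda)+c$. Since $\hat\pi_\lambda\ge\hat\pi_\lambda^r$, we also have $\mathcal K(\hat\pi,\pi)\ge r\mathcal K(\hat\pi,q)+c$. Apply Theorem 2 with $p=\delta_\lambda$ and use (5). ∎

**Remark 4 (Explicit constants).** Let $w(u)=\mathbf E[\xi\mathbf 1(\xi>u)]$. This function is nonnegative and has integral $\sigma^2$. Suppose that $w(u)\,du=g(u)P(du)$; the function $g$ is called the Stein kernel. By Fubini's theorem,
$$D=\mathbf E\big[(4g(\xi)/\beta-1)V(\xi)\big].$$
Lemma 3 then gives $C=L^2/\eta$ whenever $\mathbf E\exp\{\eta(4g(\xi)/\beta-1)\}\le1$.

For Laplace noise, $g(\xi)=\sigma^2(1+\mathcal E)/2$ with $\mathcal E$ standard exponential. If $\beta=4\sigma^2(1+\delta)$ and $\eta=2\delta$, the last expectation equals $(1+\delta)e^{\delta/(1+\delta)-2\delta}\le1$. Hence $C=L^2/(2\delta)$.

**Remark 5 (Rademacher noise).** For $\xi=\pm1$ and $L=2$, the result of [7] requires $\beta\ge32/3$. Remark 3 requires $\beta\ge4.54$. Equation (4) gives $\beta^*\approx4.008$.

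## 4. Lower bounds

Let $\mathcal R(\beta,L)$ be the supremum of
$$\frac n{\log M}\Big(\mathbf E\|\hat f_n-f\|_n^2-\min_{j\le M}\|f_j-f\|_n^2\Big)$$
over all $n$, $M\ge2$, $f$ and $f_1,\dots,f_M$ satisfying (1), with the uniform prior. Put $\mathcal R(\beta,\infty)=\sup_L\mathcal R(\beta,L)$.

**Theorem 3.** *(i) If $\sigma^2<\infty$ and $\beta<\beta^*$, there is $c>0$ such that for all large $n$ one can find constant functions $f,f_1,f_2$ with values in $[0,L]$ for which, with the uniform prior,*
$$\mathbf E\|\hat f_n-f\|_n^2\ge\min_{j=1,2}\|f_j-f\|_n^2+c/\sqrt n .$$

*(ii) If $\xi$ has no exponential moment, then $\mathcal R(\beta,L)=\infty$ for all $\beta$ and $L$.*

*(iii) $\mathcal R(\beta,\infty)<\infty$ if and only if $w(u)\,du\le\frac\beta4P(du)$ as measures.*

Together with Corollary 1, this shows that for $\beta\ne\beta^*$ and finite $L$,
$$\mathcal R(\beta,L)<\infty\iff\xi\text{ has an exponential moment and }\beta>\beta^* .$$
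Examples with two nearly tied functions are the usual tool for bounds such as (i); see [5, 11]. In (iii), sufficiency is due to [8, Theorem 1], and the new part is necessity.

*Proof.* (i) Write $\kappa=\kappa(a\Delta)$, so that $\beta\kappa<4\sigma^2$. Take $f_1=0$, $f_2=L$ and $f=L/2-s/n$, with $s>0$. Then $\|h_2\|_2^2-\|h_1\|_2^2=2Ls$. The weight of $f_2$ is $S(a(\Sigma_n-s))$, where $\Sigma_n=\sum_i\xi_i$. Hence
$$R_n(s):=\mathbf E\|\hat f_n-f\|_2^2-\|h_1\|_2^2=2Ls\,\mathbf ES(a(\Sigma_n-s))-nL^2\,\mathbf ES'(a(\Sigma_n-s)).$$

We average over $s$. If $\Delta=0$, let $\rho_n$ be Lebesgue measure. Otherwise, let $\rho_n$ be $\Delta$ times the counting measure on a translate of $\Delta\mathbb Z$. By the definition of $\kappa$, the translate can be chosen so that, in both cases,
$$\int aS'(a(\Sigma_n-s))\,\rho_n(ds)=\kappa\quad\text{almost surely}.$$
Fix $y>0$ and let $J_n=[y\sigma\sqrt n,(y+1)\sigma\sqrt n]$. The same integral restricted to $J_n$ lies in $[0,\kappa]$. It equals $\kappa\mathbf 1(\Sigma_n\in J_n)+o(1)$ unless $\Sigma_n$ is within $n^{1/4}$ of an endpoint, an event whose probability tends to zero.

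Let $G$ be standard normal with density $\varphi$. By the central limit theorem, $\mathbf ES(a(\Sigma_n-x\sigma\sqrt n))\to\mathbf P(G>x)$ uniformly in $x$, and therefore
$$\frac1n\int_{J_n}R_n\,d\rho_n\ \longrightarrow\ \frac L2\int_y^{y+1}\big(4\sigma^2x\,\mathbf P(G>x)-\beta\kappa\,\varphi(x)\big)\,dx .$$
Since $x\mathbf P(G>x)/\varphi(x)\to1$ as $x\to\infty$, the limit is positive for large $y$. As $\rho_n(J_n)\sim\sigma\sqrt n$, some $s\in J_n$ satisfies $R_n(s)\ge c\sqrt n$.

(ii) Changing all signs if necessary, we may assume that for each $\varepsilon>0$ there are arbitrarily large $x$ with $\mathbf P(\xi>x)\ge e^{-\varepsilon x}$. Put $K=\lceil e^{\varepsilon x}\rceil$, $N=\lfloor x/L\rfloor-1$ and $n=K+N$. Let $B$ be the set of the last $N$ indices. Take $f=f_0=0$ and $f_j=L\mathbf 1_{\{j\}\cup B}$ for $j=1,\dots,K$.

For large $x$, with probability at least $1/2$, we have $\sum_{i\in B}\xi_i\ge-x/2$ and $\xi_j>x$ for some $j\le K$. On this event,
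$$\beta\log\frac{\hat\pi_j}{\hat\pi_0}=2L\xi_j+2L\sum_{i\in B}\xi_i-L^2(N+1)\ge0 .$$
So $\hat\pi_0\le1/2$, and $\hat f_n\ge L/2$ on $B$. Thus $\mathbf E\|\hat f_n-f\|_2^2\ge NL^2/8$, while $\log M\sim\varepsilon x$. It follows that $\mathcal R(\beta,L)\ge L/(8\varepsilon)$ for every $\varepsilon>0$.

(iii) We have $\mathbf E[\xi S(a\xi-t)]=a\int S'(au-t)\,w(u)\,du$. So the stated condition implies Assumption S for every $L$, and Theorem 1 gives $\mathcal R(\beta,\infty)\le\beta$.

Conversely, Lemma 2 gives $Ld(t)\le\mathcal R(\beta,\infty)\log2$ for all $L$ and $t$. With $t=as$, this reads
$$2\,\mathbf E[\xi S(a(\xi-s))]-\frac\beta2\,\mathbf E[aS'(a(\xi-s))]\le\frac{\mathcal R(\beta,\infty)\log2}L .$$
Integrate in $s$ against a continuous, compactly supported $\psi\ge0$, and let $L\to\infty$. Then $a\to\infty$, and we obtain $\int\psi w\le\frac\beta4\mathbf E\psi(\xi)$. ∎

**Remark 6 (Unbounded families).** The condition in (iii) fails for every discrete noise. Hence the PAC-Bayesian bound does not extend to discrete noise and unbounded families, which settles a question raised in [6, Section 3.2]. For uniform noise, the condition reads $\beta\ge6\sigma^2$. Thus Remarks 2, 4 and 6 of [9] do not hold as stated.

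For Laplace noise, $g$ is unbounded, so $\mathcal R(\beta,L)\to\infty$ as $L\to\infty$. The information term in Theorem 2 therefore cannot be removed, and $C$ must depend on $L$ in general. Finally, (i) shows that the Laplace temperature $2\sigma^2+\sqrt2\sigma L$ printed in [7, Corollary 5] is too small when $L$ is small. The general theorem of [7] gives $4\sigma^2+\sqrt2\sigma L$ in that case.

## 5. Conclusion and outlook

We have replaced the coupling assumption of [9] by an exact one-dimensional criterion, and we have located the temperature above which the EWA is rate optimal. For non-lattice sub-exponential errors, this temperature depends on the variance alone. The shape of the noise and the diameter of the family affect only the constant in the remainder.

Three questions remain open. We do not decide the case $\beta=\beta^*$ in general, although it is admissible for Gaussian noise. Outside the setting of Remark 4, the constant $C$ comes from a compactness argument and is not explicit. Finally, for finite $L$, we do not know the exact range of temperatures in which (2) holds for all priors once its negative term is dropped.

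## Appendix: proofs of technical results

### A.1. Proof of Lemma 1

We use the Nevanlinna–Pick representation of complete Bernstein functions [14, Theorem 6.2]. Let $F$ be analytic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$. Assume that $F(0+)$ exists and that $\operatorname{Im}z\cdot\operatorname{Im}F(z)\ge0$. Then
$$F(z)=c_0+c_1z+\int_{(0,\infty)}\frac z{z+r}\,\rho(dr)$$
for some $c_0,c_1\ge0$ and some positive measure $\rho$.

Let $\tilde Q$ be the image of $Q$ under the increasing affine map of its interval onto $[0,1]$. Put
$$T(z)=\int z^y\,\tilde Q(dy),\qquad F(z)=\frac1{T(z)}\int yz^y\,\tilde Q(dy).$$
On the cut plane, the numbers $z^y$, $0\le y\le1$, lie in a sector of angle smaller than a straight angle. Hence $T(z)\neq0$. Symmetrization gives
$$\operatorname{Im}F(z)=\frac1{2|T(z)|^2}\iint(y-y')\sin\big((y-y')\arg z\big)\,|z|^{y+y'}\,\tilde Q(dy)\tilde Q(dy'),$$
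which is nonnegative when $\operatorname{Im}z>0$ and nonpositive when $\operatorname{Im}z<0$.

On $(0,\infty)$, $F$ is nondecreasing with values in $[0,1]$. So the representation applies, with $c_1=0$ and $\rho$ finite. Substituting $z=e^x$ and $r=e^t$ gives $F(e^x)=c_0+\int S(x-t)\,\nu(dt)$.

Up to an additive constant, the mean of $Q_u$ is $LF(e^{au})$. Its variance is $\beta/2$ times the derivative of its mean. ∎

### A.2. Proof of Lemma 2

Choose $c$ with $(L-c)^2-c^2=\beta t$, and set
$$z(u)=\sum_{b\in\{-c,\,L-c\}}e^{(2ub-b^2)/\beta},\qquad \ell=-\beta\,\mathbf E\log z(\xi).$$
The two terms of $z(u)$ are in proportion $1-S(au-t)$ to $S(au-t)$. Let $r=\mathbf E(LS(a\xi-t)-c)^2$, and let $\bar H$ be the expected entropy of the Bernoulli law with parameter $S(a\xi-t)$. The identity $-\beta\log z(u)=\text{(mean of }b^2-2ub)-\beta\cdot\text{(entropy)}$, for these two-point weights, gives
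$$\ell=r-Ld(t)-\beta\bar H.\tag{9}$$

The family consists of the vectors $(Le,0)$, $e\in\{0,1\}^N$, and of $f_*=(0,\dots,0,L)$. Take $f=(c,\dots,c,-y)$, with $y$ determined by
$$\|f_*-f\|_2^2=Nc^2+(L+y)^2=y^2+N(\ell+\delta).$$
This equation is linear in $y$, and $y=O(N)$. The posterior weight $\omega$ of $f_*$ satisfies
$$\beta\log\frac\omega{1-\omega}=2L\xi_n-2c\sum_{i\le N}\xi_i-N(\ell+\delta)-\beta\sum_{i\le N}\log z(\xi_i)=-N\delta+o_P(N).$$
Hence $\mathbf E\omega\to0$. Restricted to the cube, the posterior is a product of Bernoulli laws with parameters $S(a\xi_i-t)$. Therefore
$$\mathbf E\|\hat f_n-f\|_2^2=Nr+y^2+o(N),\qquad\mathbf EH(\hat\pi)=N\bar H+o(N).$$
Subtract $\|f_*-f\|_2^2$ and use (9). ∎

### A.3. Proof of Lemma 3

Choose $\varepsilon\in(0,1)$ so that $\tilde\psi=\psi+\varepsilon|\psi|$ has negative mean. Then choose $\eta>0$ with $\mathbf Ee^{\eta\tilde\psi(\xi)}\le1$. By convexity, the same bound holds with any $s\in[0,\eta]$ in place of $\eta$.

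Given $\boldsymbol\xi$, draw $\lambda_1,\dots,\lambda_N$ independently from $\hat\pi$. Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$, independent of all the rest. Call an index $k$ *$i$-accepted* if
$$U_k\le\exp\Big\{\tfrac2\beta\big(uh_{\lambda_k}(Z_i)-\sup_\lambda uh_\lambda(Z_i)\big)\Big\}.$$
By (1), the right-hand side lies in $[e^{-a|u|},1]$. Let $G_i$ be half the squared difference of the values $h_{\lambda_k}(Z_i)$ at the first two $i$-accepted indices. Put $G_i=0$ if there are fewer than two. Then $0\le G_i\le L^2/2$.

Given $\boldsymbol\xi$ and the set of $i$-accepted indices, the accepted draws are iid with law $\pi_{\boldsymbol\xi+ue_i}$, where $e_i$ is the $i$th basis vector. Thus
$$\mathbf E[G_i|\boldsymbol\xi]=r_i\,v_i(\boldsymbol\xi+ue_i),$$
where $r_i$ is the conditional probability of at least two acceptances. Fix $N$, depending only on $a|u|$ and $\varepsilon$, so that $r_i\ge1/(1+\varepsilon)$. Then $\psi\le r_i\tilde\psi$, and hence
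$$\mathbf E[\psi(\xi)V(\xi+u)]=\sum_i\mathbf E[\psi(\xi_i)v_i(\boldsymbol\xi+ue_i)]\le\mathbf E\sum_i\tilde\psi(\xi_i)G_i .$$

Let $\mathbf P_0$ be the law under which the $\lambda_k$ are instead iid from $\bar\pi$ and independent of $\boldsymbol\xi$. The divergence of the true joint law from $\mathbf P_0$ is $N\mathcal I$. The Donsker–Varadhan inequality gives
$$\frac{2\eta}{L^2}\,\mathbf E\sum_i\tilde\psi(\xi_i)G_i\le N\mathcal I+\log\mathbf E_0\exp\Big\{\sum_i\frac{2\eta G_i}{L^2}\tilde\psi(\xi_i)\Big\}.$$
The $G_i$ are functions of the $\lambda_k$ and $U_k$ only. Conditionally on these, the last expectation is a product of factors at most one. So we may take $C_{\psi,u}=NL^2/(2\eta)$.

If $u=0$, every index is accepted, and the argument works with $N=2$ and $\varepsilon=0$. ∎

### A.4. Proof of Lemma 4

By dominated convergence, there is $\theta\in(0,1]$ such that
$$\mathbf E\big[\psi(\xi)^2e^{\theta a|\psi(\xi)|}\big]\le\mathbf E\big[\xi^2e^{-\theta a|\xi|}\big].\tag{10}$$
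Define
$$A(\lambda)=\frac{\|h_\lambda\|_2^2}\beta+\log\frac{d\bar\pi}{d\pi}(\lambda),\qquad 
F(x)=\frac1\theta\log\int\exp\Big\{\theta\Big(\frac2\beta x^\top h_\lambda-A(\lambda)\Big)\Big\}\,\bar\pi(d\lambda).$$
The function $A$ is bounded below, since $d\bar\pi/d\pi=\mathbf E[d\hat\pi/d\pi]$ is bounded away from zero. It is $\bar\pi$-integrable by (5) with $q=\pi$. So $F$ is finite and Lipschitz. With $\theta=1$ the formula for $F$ gives $\Phi$, and hence $F\le\Phi$ by Jensen's inequality.

Let $K$ denote $F$ as a function of one coordinate, the others being fixed. Then $K''(y)$ is proportional to the variance of a tilted measure $Q_{\theta y}$. By Lemma 1 and $|S''|\le S'$,
$$e^{-\theta a|y|}K''(0)\le K''(y)\le e^{\theta a|y|}K''(0).$$
Both $\xi$ and $\psi(\xi)$ are centered. Taylor's formula and (10) therefore give $\mathbf EK(\psi(\xi))\le\mathbf EK(\xi)$. Put $\mathbf X=(\psi(\xi_i))_{i\le n}$. Replacing the coordinates one at a time, we get
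$$\mathbf EF(\mathbf X)\le\mathbf EF(\boldsymbol\xi)\le\mathbf E\Phi(\boldsymbol\xi).$$

Let $\hat h=\hat f_n-f$. The Donsker–Varadhan inequality and the definition of $\hat\pi$ give, respectively,
$$F(\mathbf X)\ge\tfrac2\beta\mathbf X^\top\hat h-\int A\,d\hat\pi-\tfrac1\theta\mathcal K(\hat\pi,\bar\pi),\qquad
\Phi(\boldsymbol\xi)=\tfrac2\beta\boldsymbol\xi^\top\hat h-\int A\,d\hat\pi-\mathcal K(\hat\pi,\bar\pi).$$
Taking expectations, the terms in $A$ cancel, and $\mathbf E\mathbf X^\top\hat h\le\mathbf E\boldsymbol\xi^\top\hat h+\beta\mathcal I/(2\theta)$. The two expectations equal $\mathbf E[\psi(\xi)m(\xi)]$ and $\mathbf E[\xi m(\xi)]$. ∎

### A.5. Proof of Lemma 5

(a) The first claim follows from $|S''|\le S'$. The kernel $S'(au-t)/S'(t)$ extends continuously to $t=\pm\infty$, with values $e^{\pm au}$. The elements of $\mathcal V$ are exactly the integrals of this kernel against finite positive measures on $[-\infty,\infty]$, the total mass being $W(0)$. Weak compactness gives a pointwise convergent subsequence with limit in $\mathcal V$. The first claim makes the convergence locally uniform.

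By Lemma 1, the bounded random function $u\mapsto\sum_iv_i(\boldsymbol\xi^{i,u})$ belongs to $\mathcal V$. So do averages of its independent copies. Almost surely, these converge to the continuous function $V$ at all rational points. Hence $V\in\mathcal V$.

(b) The cone is invariant under translations, so it suffices to bound $W(0)$. Since $W$ is bounded, $c_\pm=0$. Thus $W(u)=\int\ell(u-s)\,\nu'(ds)$, where $\ell(u)=aS'(au)$ and $\nu'\ge0$. For $0<\eta<a$, put
$$\kappa_\eta=\min_s\Delta\sum_ke^{-\eta|k\Delta-s|}\ell(k\Delta-s),\qquad c_\eta=\int e^{\eta|u|}\ell(u)\,du .$$
As $\eta\to0$, we have $\kappa_\eta\to\kappa(a\Delta)$ and $c_\eta\to1$. By the triangle inequality, for every $s$,
$$\Delta\sum_ke^{-\eta|k\Delta|}\ell(k\Delta-s)\ge\kappa_\eta e^{-\eta|s|}\ge\frac{\kappa_\eta}{c_\eta}\int e^{-\eta|u|}\ell(u-s)\,du .$$
Integrate against $\nu'$, multiply by $\eta/2$ and let $\eta\to0$. By periodicity, the left side tends to $W(0)$ and the right side to $\kappa(a\Delta)\overline W$. ∎

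### A.6. Properties of $\kappa$

Poisson summation gives, with $x_j=2\pi^2j/z$ (here $\pi=3.14\ldots$),
$$z\sum_kS'(kz-t)=1+2\sum_{j\ge1}\frac{x_j}{\sinh x_j}\cos\frac{2\pi jt}z .$$
This function of $t$ is positive and nonconstant, with mean one. Hence $0<\kappa(z)<1$. The formula also shows that $\kappa$ is continuous on $[0,\infty)$.

Let $0<y<1$. Lemma 1, applied to a two-point law, gives $y^2S'(yx)=\int S'(x-t)\,\nu(dt)$. Integrating in $x$ shows that $\nu(\mathbb R)=y$. Therefore, for all $s$,
$$yz\sum_kS'(y(kz-s))=\frac1y\int z\sum_kS'(kz-s-t)\,\nu(dt)\ge\kappa(z).$$
So $\kappa(yz)\ge\kappa(z)$.

### A.7. Proofs of Remarks 1–3

*Remark 1.* Let $K(u)=\log(1+e^{au-t})$ and $q=S(a\xi-t)$. By convexity and the coupling,
$$\gamma a\,\mathbf E[\xi q]\le\mathbf E[K(\xi+\zeta)-K(\xi)]=\mathbf E\log\big(qe^{a(1-q)\zeta}+(1-q)e^{-aq\zeta}\big).$$
Since $a\le t_0$, the conditional Jensen inequality bounds the right side by $\gamma\bar va^2\,\mathbf E[q(1-q)]+o(\gamma)$. Letting $\gamma\to0$, we get $2\mathbf E[\xi q]\le(4\bar v/\beta)L\,\mathbf E[q(1-q)]$.

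*Remark 2.* Put $x=ab<1/2$. From $|S''|\le S'$ and the moment condition,
$$\mathbf E[\xi S(a\xi-t)]\le S'(t)\,\mathbf E\big[|\xi|(e^{a|\xi|}-1)\big]\le S'(t)\,a\sigma^2\,\frac{1-x/2}{(1-x)^2}.$$
Since $(\log S')''\ge-1/2$, Jensen's inequality gives
$$\mathbf ES'(a\xi-t)\ge S'(t)e^{-a^2\sigma^2/4}\ge S'(t)(1-x/2).$$
So Assumption S holds if $4\sigma^2\le\beta(1-x)^2$. The right side is at least $\beta-4bL$.

*Remark 3.* The law $P$ is a mixture of centered laws with at most two atoms, at distance at most $B$. As $d(t)$ is linear in $P$, it suffices to treat two atoms at distance $B'\le B$, with masses $\rho$ and $1-\rho$. Let $\Gamma$ be the geometric mean of the two values of $S'(a\xi-t)$. The identity
$$S(x+y)-S(x)=2\sinh(y/2)\sqrt{S'(x)S'(x+y)}$$
and the inequality between arithmetic and geometric means give
$$2\mathbf E[\xi S(a\xi-t)]=4\rho(1-\rho)B'\sinh(aB'/2)\,\Gamma,\qquad\mathbf ES'(a\xi-t)\ge2\sqrt{\rho(1-\rho)}\,\Gamma .$$
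Hence $d(t)\le0$ as soon as $B\sinh(LB/\beta)\le L$. ∎
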